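# How Many Penalties Are Enough? Sharp Risk Bounds for Double and Multiple Penalization in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can be added to a randomized experiment by fitting a working outcome model together with a bias function. The double penalty integration estimator (DPIE) of Cheng, Wu and Yang gives each of the two its own penalty. We determine how much this device gains and how far it can be improved, for fixed well-conditioned designs with $N$ subjects, $K$ coefficients, Gaussian errors and squared coefficient loss. The *price* of $G$ penalties is the largest ratio, over block sparsity classes, of the best worst-case risk with $G$ prespecified penalty groups to the minimax risk. For orthonormal designs and fixed $G$, the price is asymptotically $(2\log K/G!)^{1/G}$. A second penalty therefore lowers it from $2\log K$ to $\sqrt{\log K}$ and no further. For every well-conditioned design, the price is bounded exactly when $G$ is at least of order $\log\log K$. For a sufficiently large sieve over a Besov ball with smoothness $\alpha$ and integrability index below two, the best rate is $(\ell_G/N)^{2\alpha/(2\alpha+1)}$, where $\ell_G$ is the $G$-fold iterated logarithm of $N$. The lower bounds allow penalties of any shape and arbitrary data-driven tuning, and SCAD penalties attain them.

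## 1 INTRODUCTION

When a randomized experiment (RE) has few controls, it is natural to add external controls (ECs) and to model the way in which they differ. Cheng et al. (2023) do so by augmenting an ANCOVA working model with a sieve expansion of a bias function. The two components may differ in sparsity and magnitude, so their DPIE applies two SCAD penalties (Fan and Li, 2001), one to each.

Their theory gives consistency and an oracle property, but does not measure the value of the second penalty. Indeed, if the inactive coefficients are exactly zero, its hypotheses remain true when both regularization parameters are replaced by the smaller one. It is therefore open how much the second penalty can gain, whether a third would help, and whether the coefficients are divided in the best place.

The two extremes are well understood. One universal threshold comes within a factor $2\log K$ of an oracle (Donoho and Johnstone, 1994; Foster and George, 1994), and within a power of $\log N$ of the minimax rate over Besov balls (Donoho et al., 1995). A separate threshold at every resolution level removes the logarithm (Delyon and Juditsky, 1996; Donoho and Johnstone, 1998). Between these extremes, Boulesteix et al. (2017) use one penalty per data modality. Banerjee et al. (2020) group coordinates by side information and quantify the gain of groupwise thresholds over a common one. We are not aware of earlier bounds giving the loss as a function of the number of penalties.

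We make three contributions, all for fixed designs, Gaussian errors and squared coefficient loss.

1. We find the price of $G$ penalties under block sparsity, up to constants for every $G$ and every well-conditioned design. For orthonormal designs and $G=o(\log\log K)$, we find its exact asymptotics.
2. For orthonormal designs, we solve two variants exactly. If blocks may be assigned to a fixed number $G$ of penalties at random or from the data, the price is asymptotically $(2\log K)^{1/G}/G$. If blocks also differ in minimum magnitude, no fixed number of prespecified groups lowers the leading term $2\log K$.
3. For sieves over Besov balls with integrability index below two, each additional penalty replaces the logarithm in the rate by its own logarithm. Two penalties achieve $\log\log N$ when divided by resolution. They achieve only $\log N$ when divided, as in the DPIE, between two sieves of comparable size.

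Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 PROBLEM SETUP

Let $X$ be the covariates, $A$ the treatment, $Y$ the outcome and $S$ the indicator of membership in the RE. The augmented working model of Cheng et al. (2023) has $K\ge2$ regressors and coefficients,
$$p=\{1,A,p_\mu^{\rm T}(X),(1-S)p_b^{\rm T}(X)\}^{\rm T},\qquad \theta_*=(\beta_*^{\rm T},\delta_*^{\rm T})^{\rm T}.$$
Here $\beta_*$ belongs to the outcome model and $\delta_*$ to the bias function. Further external sources would add further blocks of coefficients. We condition on the regressors and use only the following two assumptions.

**Assumption 1.** For $i=1,\dots,N$, $Y_i=p_i^{\rm T}\theta_*+\omega_i+\epsilon_i$. The $\epsilon_i$ are independent $\mathcal N(0,1)$, and the lack of fit $\omega$ is a fixed vector with $\sum_ip_i\omega_i=0$.

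**Assumption 2.** The eigenvalues of $\Sigma=N^{-1}\sum_ip_ip_i^{\rm T}$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$.

Assumption 1 allows a misspecified working model. Assumption 2 is a fixed-design version of the eigenvalue condition in Cheng et al. (2023). The design is *orthonormal* if $\Sigma=I$.

We work with $\theta=\sqrt N\theta_*$. Up to an additive term free of $t$, half the residual sum of squares is
$$\mathcal L(t)=\tfrac12(t-\theta)^{\rm T}\Sigma(t-\theta)-z^{\rm T}(t-\theta),\qquad z\sim\mathcal N(0,\Sigma).$$
The SCAD penalty with parameter $a>2$ has $P_\lambda(0)=0$ and $P_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$.

**Definition 1.** Divide the coordinates into at most $G$ groups before seeing the outcomes. A *$G$-penalty estimator* is either

- a global minimizer of $\mathcal L+\mathrm{pen}$, where $\mathrm{pen}$ is unchanged by permutations of coordinates within a group; or
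- any stationary point of $\mathcal L(t)+\sum_jP_{\lambda_j}(|t_j|)$, where $\lambda_j$ is constant within each group.

The penalty and its parameters may depend on the data in any way.

The DPIE is a 2-penalty estimator, however it is tuned. The definition also covers groupwise Lasso, ridge, best subset and sorted-$\ell_1$ penalties.

For a class $\Theta$, let $\mathcal R_*(\Theta)$ be the infimum of $\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_2^2$ over all estimators. Let $\mathcal R_G(\Theta)$ be the same infimum over $G$-penalty estimators, whose groups may depend on $\Theta$.

A *block sparsity class* divides the coordinates into any number of blocks, of sizes $K_b$, and allows at most $s_b$ nonzero entries in block $b$, where $1\le s_b\le K_b$. The *price of $G$ penalties* is
$$\Pi_G=\sup_\Theta\frac{\mathcal R_G(\Theta)}{\mathcal R_*(\Theta)},$$
where the supremum is over all block sparsity classes.

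Throughout, $L=2\log K$. We write $\sim$ when a ratio tends to one, and $\asymp$ when it lies between two positive constants.

## 3 THE LIMITS OF MULTIPLE PENALTY REGULARIZATION

### 3.1 Main Idea

We begin informally. Block $b$ calls for a squared threshold near $x_b=2\log(K_b/s_b)$, and each of its signals then costs about $x_b$. If it shares a penalty with a much sparser block, the largest noise values of that block overtake its signals. A common penalty preserves the order of the observations, so it must either keep this noise or lose the signals.

Using $G$ penalties thus amounts to rounding every $x_b\in[1,L]$ upward to one of $G$ values. This rounding problem has an exact solution. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put
$$\nu(y)=\min\{n\ge0:U_1+\dots+U_n>y\}.$$
Define $R_G(L)$ as the unique $R\ge1$ such that
$$\mathbb E\,R^{-\nu(G-1)}=1/L.\tag{1}$$

We have $\nu(G-1)\ge G$, with equality with probability $1/G!$. Wald's identity gives $\mathbb E\nu(G-1)\le2G$. Together with Jensen's inequality, these facts yield
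$$L^{1/(2G)}\le R_G(L)\le L^{1/G},\qquad R_G(L)\sim(L/G!)^{1/G}\quad(G\text{ fixed},\ L\to\infty).\tag{2}$$

### 3.2 Theoretical Properties

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(a) For all $K\ge2$ and $G\ge1$, $\Pi_G\asymp R_G(2\log K)$, with constants depending only on $\kappa$. In particular, as $K\to\infty$, the price is bounded if and only if $\liminf G/\log\log K>0$.

(b) If $\Sigma=I$, $K\to\infty$ and $G=o(\log\log K)$, then $\Pi_G\sim R_G(2\log K)$. For fixed $G$,
$$\Pi_G\sim\left(\frac{2\log K}{G!}\right)^{1/G}.$$

The upper bounds are attained by SCAD with nonrandom regularization parameters and any fixed $a>1+\kappa$, on which the constants may then depend.

For orthonormal designs, Theorem 1 shows that a second penalty reduces the worst-case risk by a factor of at most $\{2+o(1)\}\log K$. This factor is reached with two blocks. Take $\beta$ unrestricted of length $\lceil L^2\rceil$, and let $\delta$ have at most one nonzero entry. The DPIE with $\lambda_1=0$ and $\lambda_2^2=L$ has worst-case risk $\sim L^2$. Every single penalty has worst-case risk at least $\{1-o(1)\}L^3$, by the case $G=1$ in Section S2.2.

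With more blocks, the best double penalty can itself lose the factor $\sqrt{\log K}$. One might hope to avoid this by learning the groups. Define $\Pi_G^{\rm data}$ like $\Pi_G$, except that the groups are unions of blocks and may depend on the data and on auxiliary randomization.

**Theorem 2.** Under Assumption 1, if $\Sigma=I$, $G$ is fixed and $K\to\infty$, then
$$\Pi_G^{\rm data}\sim\frac{(2\log K)^{1/G}}{G}.$$

Since $G/(G!)^{1/G}<e$, learning the groups saves less than a factor $e$ asymptotically.

Cheng et al. (2023) emphasize differences in magnitude. To include these, let a class also require the nonzero entries of block $b$ to have absolute value at least $\mu_b\ge0$. Define $\Pi_G^{\rm mag}$ like $\Pi_G$, with prespecified groups, by taking the supremum over these classes.

**Theorem 3.** Under Assumption 1, if $\Sigma=I$, $K\to\infty$ and $G=o\{(\log K/\log\log K)^{1/2}\}$, then $\Pi_G^{\rm mag}\sim2\log K$.

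When magnitude varies as well as sparsity, the price of any such number of penalties is therefore asymptotically that of one universal penalty.

### 3.3 Comparison between Grouping by Source and Grouping by Resolution

We next consider a standard sieve class. Arrange the coefficients in levels $j=0,\dots,J$, with $2^j$ coefficients at level $j$. For example, half of each level $j\ge1$ may belong to $\beta$ and half to $\delta$. Fix $0<q<2$ and $\alpha>1/q-1/2$, and put
$$\zeta=q(\alpha+\tfrac12)-1>0,\qquad r=\frac{2\alpha}{2\alpha+1}.$$
In our scaling, the unit ball of the Besov sequence space $b^\alpha_{q,\infty}$ is
$$\Theta_B=\Big\{\theta:\ \sum_k|\theta_{jk}|^q\le N^{q/2}2^{-j\zeta}\text{ for all }j\Big\}.$$
Let $\ell_0=N$ and $\ell_{g+1}=\max(1,\log\ell_g)$. Let $\log^*N$ be the least $g$ with $\ell_g=1$. Dividing a risk by $N$ returns it to the scale of $\theta_*$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $N^\gamma\le K\le N$ for a fixed $\gamma>1/(2\alpha+1)$. The following statements hold for large $N$, with constants depending only on $(\alpha,q,\gamma,\kappa)$.

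(a) Uniformly in $G\ge1$,
$$N^{-1}\mathcal R_G(\Theta_B)\asymp(\ell_G/N)^r,$$
and SCAD attains this rate. Hence the minimax rate $N^{-r}$ is attainable if and only if $G\ge\log^*N-O(1)$. The lower bound persists if any prespecified set of coefficients may be set to zero without counting as a group.

(b) If each group must contain at least $K/3$ coordinates, the best rate is $(\log N/N)^r$.

In the example above, part (b) applies to the division into $\beta$ and $\delta$. That division has the same rate as a single penalty. A better use of two penalties is to give $\lambda^2\asymp\log\log N$ to the coarsest $N^{1/(2\alpha+1)}(\log N)^d$ coefficients, where $d=\max(1,2/\zeta)$, and $\lambda^2\asymp\log N$ to the rest. Table 1 summarizes Theorems 1 and 4.

**Table 1.** The effect of the number of prespecified penalty groups.

| Penalties | Price under block sparsity, $\Sigma=I$ | Rate over $\Theta_B$ |
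|---|---|---|
| 1 | $2\log K$ | $(\log N/N)^r$ |
| 2 | $(\log K)^{1/2}$ | $(\log\log N/N)^r$ |
| 3 | $\{(\log K)/3\}^{1/3}$ | $(\log\log\log N/N)^r$ |
| Needed for minimax order | order $\log\log K$ | $\log^*N-O(1)$ |

## 4 DISCUSSION

A second penalty can reduce the risk by an unbounded factor, but no fixed number of penalties achieves the minimax order in general. The obstruction comes from sharing a penalty across unlike coefficients. Neither cross-validation nor a different penalty shape removes it. Indeed, our masking argument applies even if the penalty is chosen with knowledge of $\theta$.

The results have three limitations. First, they concern the whole coefficient vector, which is the subject of the consistency theorem of Cheng et al. (2023), and make no claim about the treatment coefficient alone. Second, the upper bounds use the parameters of the class, so adaptation to unknown classes remains to be studied. Third, the exact constants are proved only for orthonormal designs.

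# Supplementary Material

Section S1 collects known minimax facts and proves three lemmas. Section S2 proves the theorems. The letters $c,C$ denote positive constants that may change between lines, and $C_\eta$ may also depend on a fixed $\eta\in(0,1/4]$.

## S1 AUXILIARY RESULTS

### S1.1 Known minimax facts

Let $s\rho(n,s)$ be the minimax risk for an $s$-sparse mean in $\mathbb R^n$ with standard Gaussian noise. Then $1\le\rho(n,s)\le n/s$. Moreover,
$$\rho(n,s)\sim2\log(n/s)\quad\text{whenever }n/s\to\infty\tag{S1}$$
(Donoho et al., 1992; Johnstone, 2019, Chapter 8).

Minimax risks add over product classes (Johnstone, 2019, Chapter 4). For $\Sigma=I$, a block sparsity class therefore has
$$\mathcal R_*(\Theta)=\sum_bs_b\,\rho(K_b,s_b).\tag{S2}$$

For general $\Sigma$, (S2) holds within a factor $\kappa$. Indeed, the least squares estimate is sufficient and has covariance between $I/\kappa$ and $\kappa I$. Adding independent noise cannot lower a minimax risk, and the class is scale invariant.

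### S1.2 Masking within a group

The swap in the next proof extends the usual rearrangement argument for symmetric penalties (see Bogdan et al., 2015). Giving each signal its own pool of null coordinates parallels the independent blocks construction in Johnstone (2019, Chapter 8).

**Lemma S1.** Let $\hat\theta$ be a $G$-penalty estimator with group sizes $n_g$.

(a) Let $\Sigma=I$ and $\theta_j=\mu>0$. Suppose $h$ coordinates $k$ in the group of $j$ have $\theta_k=0$ and $z_k>\mu+z_j$. Then the squared error on these $h+1$ coordinates is at least $\mu^2h/(h+1)$. This holds for each realization, and hence also for data-driven groups.

(b) Suppose $\theta$ equals $\mu_g>0$ on $s_g$ coordinates of group $g$ and vanishes on the others. There is an absolute constant $C_0$ with the following property. If
$$n_g/s_g\ge C_0,\qquad\mu_g^2\le\frac{\log(n_g/s_g)}{4\kappa^3}$$
whenever $s_g>0$, then $\mathbb E\|\hat\theta-\theta\|_2^2\ge\sum_gs_g\mu_g^2/16$.

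(c) Any set with $s_g$ coordinates in group $g$ contains the support of some $\theta$ for which
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\sum_gs_g\{2c\log(n_g/s_g)-C\}.$$
Here $c,C$ depend only on $\kappa$. If $\Sigma=I$, we may take $c=1-\eta$ and $C=C_\eta$.

*Proof.* Put $\Delta=\hat\theta-\theta$ and $\psi=z-\Sigma\Delta=-\nabla\mathcal L(\hat\theta)$. Suppose $j,k$ share a group and $D=\hat\theta_j-\hat\theta_k>0$. We claim that
$$\psi_k-\psi_j\le\kappa D.$$
Swapping the two coordinates leaves the penalty unchanged and adds at most $D(\psi_j-\psi_k)+\kappa D^2$ to $\mathcal L$. This proves the claim for a global minimizer.

At a SCAD stationary point, $\psi_j+\hat\theta_j/(a-1)$ is a subgradient at $\hat\theta_j$ of the convex function $P_\lambda(|t|)+t^2/\{2(a-1)\}$, and likewise for $k$. Monotonicity of subgradients gives $\psi_k-\psi_j\le D/(a-1)\le\kappa D$.

Now put $\phi=(\kappa I-\Sigma)\Delta$, so that $\|\phi\|_2\le\kappa\|\Delta\|_2$. If $\theta_j=\mu$ and $\theta_k=0$, the claim says that
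$$\hat\theta_j\le\hat\theta_k\qquad\text{or}\qquad\phi_j-\phi_k\ge z_k-z_j-\kappa\mu.\tag{S3}$$

(a) Take $\kappa=1$, so that $\phi=0$. By (S3), all $h$ coordinates satisfy $\hat\theta_k\ge\hat\theta_j$. The error is therefore at least $\min_t\{(t-\mu)^2+ht_+^2\}=\mu^2h/(h+1)$.

(b) Give the signals in group $g$ disjoint pools of $\lfloor n_g/s_g\rfloor-1$ null coordinates from that group. Write $z=\kappa^{-1/2}\xi+w$, with independent $\xi\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,\Sigma-I/\kappa)$.

For a signal $j$, let $k$ maximize $\xi$ over its pool. If $C_0$ is large, then $\xi_k\ge\{\log(n_g/s_g)\}^{1/2}$ with probability at least $1/2$. Given the values of $\xi$ on the pool, $w_k-z_j$ is centered normal. Hence $z_k-z_j\ge2\kappa\mu_g$ with probability at least $1/4$.

On this event, (S3) gives $\Delta_k-\Delta_j\ge\mu_g$ or $\phi_j-\phi_k\ge\kappa\mu_g$. In either case,
$$\Delta_j^2+\Delta_k^2+\kappa^{-2}(\phi_j^2+\phi_k^2)\ge\mu_g^2/2.$$
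The pairs $(j,k)$ are disjoint, so the left sides sum to at most $2\|\Delta\|_2^2$. Taking expectations proves (b).

(c) Set $\theta=0$ in the groups where $n_g/s_g$ is below a large constant. The term $-C$ accounts for these groups. For general $\Sigma$, apply (b) with the largest permitted $\mu_g$.

For $\Sigma=I$, use the same pools and take $\mu_g^2=(2-\eta)\log(n_g/s_g)$. For each fixed $h$, the probability that a pool contains $h$ coordinates as in (a) tends to one as $n_g/s_g\to\infty$. Choose first $h$, and then the cutoff for $n_g/s_g$, large enough in terms of $\eta$. ∎

### S1.3 Upper bounds on risk

**Lemma S2.** Let the $\lambda_j$ be nonrandom.

(a) If $a>1+\kappa$, the SCAD estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|_2^2\le C\sum_j\{\min(\theta_j^2,1+\lambda_j^2)+e^{-\lambda_j^2/(2\kappa)}\}.$$

(b) If $\Sigma=I$, its risk in coordinate $j$ is at most $(1+\lambda_j)^2$. It is at most $Ce^{-\lambda_j^2/2}$ when $\theta_j=0$.

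(c) If $\Sigma=I$, hard thresholding at $\lambda$ has risk at most $1+\theta_j^2\,\mathbb P(z_j\ge|\theta_j|-\lambda)$ in coordinate $j$. The risk is at most $C(1+\lambda)e^{-\lambda^2/2}$ when $\theta_j=0$.

*Proof.* (a) The objective is strongly convex with modulus $1/\kappa-1/(a-1)$. Let $E=\{j:\theta_j^2>1+\lambda_j^2\}$, and let $\theta'$ equal $\theta$ on $E$ and zero elsewhere. The objective has a subgradient at $\theta'$ of norm at most
$$\kappa\|\theta'-\theta\|_2+\Big\{\sum_{j\in E}(|z_j|+\lambda_j)^2+\sum_{j\notin E}(|z_j|-\lambda_j)_+^2\Big\}^{1/2}.$$
Strong convexity bounds $\|\hat\theta-\theta'\|_2$ by a constant multiple of this quantity. Square, take expectations and use $\mathrm{var}(z_j)\le\kappa$.

(b) Stationarity gives $|\hat\theta_j-\theta_j-z_j|\le\lambda_j$, which proves the first bound. The second is (a) in dimension one.

(c) The error is $z_j$ when the coordinate is kept and $-\theta_j$ otherwise. When $\theta_j=0$, the risk is $\mathbb E z_j^2\mathbf 1(|z_j|>\lambda)$. ∎

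### S1.4 The rounding problem

Call a set $T\subset[1,L]$ a *grid* if $L\in T$ and $|T|\le G$. Write $T(x)=\min\{t\in T:t\ge x\}$. The uniform random offset used below is a classical device from online bidding (see Chrobak et al., 2008).

**Lemma S3.** The least $R$ for which some random grid satisfies $\mathbb E\,T(x)\le Rx$ for all $x\in[1,L]$ is $R_G(L)$.

*Proof.* *Construction.* Let $R=R_G(L)$ and $f(y)=\mathbb E R^{-\nu(y)}$. The function $f$ is nonincreasing, equals one on $(-\infty,0)$ and is continuous on $[0,\infty)$. With $U$ uniform on $(0,1)$,
$$f(0)=1/R,\qquad f(G-1)=1/L,\qquad Rf(y)=\mathbb E f(y-U)\quad(y\ge0).$$
Take $T=\{Lf(i-U):i=0,\dots,G-1\}$.

If $x>L/R$, then $T(x)\le L<Rx$. Otherwise $x=Lf(y)$ for some $y\in[0,G-1]$. Exactly one of the points $i-U$ lies in $(y-1,y]$, and it is uniform on that interval. The corresponding element of $T$ is at least $x$. Hence $\mathbb E\,T(x)\le L\,\mathbb E f(y-U)=Rx$.

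*Optimality.* Suppose a random grid achieves $R$. Put $n(x)=\mathbb E|T\cap[x,L)|$, and define
$$F(y)=\inf\{x\in[1,L]:n(x)\le y\}\quad(y\ge0),\qquad F(y)=L\quad(y<0).$$
Since $n(1)\le G-1$, we have $F(G-1)=1$.

Fix $y\ge0$, a point $x$ with $n(x)\le y$, and $u\in(0,1)$. If $x<v<F(y-u)$, then $n(v)>y-u$. Therefore
$$\mathbb P\{T(x)<v\}\le n(x)-n(v)<u.$$
So the $u$-quantile of $T(x)$ is at least $F(y-u)$. Integrating over $u$ and taking the infimum over $x$ gives
$$RF(y)\ge\mathbb E F(y-U)\qquad(y\ge0).$$

It follows that $R^{-k}F(y-U_1-\dots-U_k)$, stopped at $k=\nu(y)$, is a nonnegative supermartingale. Hence $F(y)\ge L\,\mathbb E R^{-\nu(y)}$. Taking $y=G-1$ and comparing with (1) gives $R\ge R_G(L)$. ∎

## S2 PROOF

### S2.1 Proof for Theorem 1

*Upper bound.* Given a class, put $x_b=\min\{\rho(K_b,s_b),L\}\in[1,L]$. By (S1) and $K_b/s_b\le K$,
$$2\log(K_b/s_b)\le(1+\eta)x_b+C_\eta.$$
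By Lemma S3, some nonrandom grid satisfies $\sum_bs_bT(x_b)\le R_G(L)\sum_bs_bx_b$. In block $b$, use
$$\lambda_b^2=\kappa\{(1+\eta)^2T(x_b)+2C_\eta\}\ \ge\ 2\kappa(1+\eta)\log(K_b/s_b).\tag{S4}$$
These parameters take at most $G$ values.

By Lemma S2, the exponential terms from block $b$ total at most $Cs_b$. Lemma S2(a) and (S2) therefore give $\Pi_G\le CR_G(L)$.

If $\Sigma=I$, take $\kappa=1$ and use Lemma S2(b). Since $(1+\lambda)^2\le(1+\eta)\lambda^2+C_\eta$ and $\sum_bs_b\le\mathcal R_*(\Theta)$, we obtain
$$\Pi_G\le(1+\eta)^3R_G(L)+C_\eta.\tag{S5}$$

*Lower bound.* We always have $\Pi_G\ge1$. By (2), $R_G(L)$ is bounded if $G>L$ or if $K$ is bounded. We may therefore assume that $G\le L$ and that $K$ is large.

**Step 1: least favorable weights.** Put $L'=(1-\eta)L$ and
$$\mathcal X=\{L'(1+\eta)^{-i}:i=0,1,\dots\}\cap[1,L'].$$
Consider the finite game in which one player picks $T\subset\mathcal X$ with $L'\in T$ and $|T|\le G$, the other picks $x\in\mathcal X$, and the first pays $T(x)/x$. Let $v$ be its value.

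Every point of $[1,L']$ can be rounded up into $\mathcal X$ at a cost of at most a factor $1+\eta$. Lemma S3 thus gives $(1+\eta)v\ge R_G(L')$. Also $R_G(L')\ge(1-\eta)R_G(L)$, by (1) and $\nu(G-1)\ge1$. By the minimax theorem, there are probabilities $w_x$ such that, for every permitted $T$,
$$\sum_xw_x\frac{T(x)}x\ge v\ge\frac{1-\eta}{1+\eta}R_G(L).\tag{S6}$$

**Step 2: the class.** Put $Q=L^3$. For each $x\in\mathcal X$, create a block with
$$s_x=\Big\lceil Q\Big(\frac{w_x}x+\frac{\eta^2}{x^2}\Big)\Big\rceil,\qquad K_x=\begin{cases}s_x,&x\le x_\eta,\\ \lceil s_xe^{x/2}\rceil,&x>x_\eta.\end{cases}$$
By (S1), the constant $x_\eta$ can be chosen so that $\rho(K_x,s_x)\le(1+\eta)x$ for all $x$.

Since $\sum_x1/x\le2/\eta$ and $\sum_xx=o(Q)$,
$$\sum_xs_x\le\sum_xs_xx\le\{1+2\eta+o(1)\}Q\le2Q.$$
The blocks use $O(QK^{1-\eta})=o(K)$ coordinates. Put the remaining coordinates in one block of sparsity one, which adds $O(L)$ to the minimax risk. The resulting class satisfies
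$$\mathcal R_*(\Theta)\le\kappa(1+C\eta)Q.\tag{S7}$$

**Step 3: an arbitrary grouping.** Let $\pi_{xg}$ be the fraction of block $x$ that lies in group $g$. Put
$$\bar s_g=\sum_x\pi_{xg}s_x,\qquad\bar K_g=\sum_x\pi_{xg}K_x,\qquad\Psi(\pi)=\sum_g2\bar s_g\log(\bar K_g/\bar s_g),$$
where terms with $\bar s_g=0$ are zero.

Choose $\lfloor\pi_{xg}s_x\rfloor$ coordinates from the intersection of block $x$ and group $g$. Every vector supported on the chosen set lies in $\Theta$. The number $s_g'$ chosen in group $g$ lies in $[\bar s_g-|\mathcal X|,\bar s_g]$, and $0\le2\log(\bar K_g/\bar s_g)\le L$. By Lemma S1(c), the worst-case risk is at least
$$c\{\Psi(\pi)-G|\mathcal X|L\}-2CQ,\tag{S8}$$
with $c,C$ as in that lemma. Here $G|\mathcal X|L=O(L^2\log L)=o(Q)$.

The function $(s,n)\mapsto s\log(n/s)$ is concave. So $\Psi$ is minimized at a vertex of the product of simplices, that is, when no block is split.

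At such a vertex, let $t_g$ be the largest $x$ assigned to a nonempty group $g$. Then $\bar s_g\le2Q$ and $\bar K_g\ge Q\eta^2t_g^{-2}e^{(t_g-x_\eta)/2}$. Hence
$$2\log(\bar K_g/\bar s_g)\ge t_g-x_\eta-2\log(2t_g^2/\eta^2)\ge(1-\eta)t_g-C_\eta.$$
The set $T=\{t_g\}$ is permitted in (S6), so $\sum_g\bar s_gt_g\ge\sum_xs_xT(x)\ge Qv$. Thus, for every $\pi$,
$$\Psi(\pi)\ge Q\{(1-\eta)v-C_\eta\}.\tag{S9}$$

**Step 4: conclusion.** With $\eta=1/4$, (S6)–(S9) give $\Pi_G\ge cR_G(L)-C$. Together with $\Pi_G\ge1$ and (2), this completes (a).

For $\Sigma=I$, the same bounds give $\Pi_G\ge(1-C\eta)R_G(L)-C_\eta$ with an absolute constant $C$. If $G=o(\log\log K)$, then $R_G(L)\to\infty$ by (2). Combining this with (S5), and letting first $K\to\infty$ and then $\eta\to0$, proves (b). ∎

### S2.2 Proof for Theorem 2

*Lower bound.* Put $Q=L^2$ and $x_b=L^{b/G}$ for $b=0,\dots,G$. Take $s_b=\lceil Q/x_b\rceil$ for $b<G$, with $K_0=s_0$ and $K_b=\lceil s_be^{x_b/2}\rceil$ for $0<b<G$. Block $G$ contains the remaining $K-o(K)$ coordinates and has $s_G=1$. By (S1) and (S2), $\mathcal R_*(\Theta)\sim GQ$.

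In each block $b<G$, set $s_b$ coordinates equal to $\{(1-\eta)x_{b+1}\}^{1/2}$. Set all other coordinates to zero.

For each pair $b<b'$, divide the null coordinates of block $b'$ into $s_b$ equal pools, discarding any remainder. Assign one pool to each signal of block $b$. Twice the logarithm of the pool size is
$$x_{b'}-O(\log L)\ge\{1-o(1)\}x_{b+1}.$$
Fix $h$. The probability that the pool of a signal $j$ contains $h$ coordinates with $z_k>\theta_j+z_j$ tends to one. By Markov's inequality, this occurs for a fraction $1-o_p(1)$ of the signals, simultaneously for the finitely many pairs.

However the $G+1$ blocks are assigned to $G$ groups, some pair shares a group. Lemma S1(a) then gives
$$\|\hat\theta-\theta\|_2^2\ge\{1-o_p(1)\}\frac h{h+1}(1-\eta)QL^{1/G},$$
where the $o_p(1)$ term does not depend on the estimator. Take expectations and let $K\to\infty$, then $h\to\infty$ and $\eta\to0$.

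*Upper bound.* Let $V$ be uniform on $(0,G)$, and put
$$t_0=0,\qquad t_i=L^{i/G}e^{i-V}\quad(0<i<G),\qquad t_G=L.$$
For large $L$, these numbers increase and $T=\{t_1,\dots,t_G\}$ is a grid. We claim that, for large $L$, all $x\in[1,L]$ and all $m>0$,
$$m\,\mathbb P\{T(x)>m\}\le xL^{1/G}/G.\tag{S10}$$

This is immediate if $m\le e^Gx$ or $m\ge L$. Otherwise the event is the union over $0\le i<G$ of $\{t_i<x,\ t_{i+1}>m\}$. Each $t_i$ varies by a factor of at most $e^G$, so at most one of these events has positive probability.

For that $i$, put $u=\log(xL^{-i/G})$ and $u'=\log(mL^{-(i+1)/G})$. The event implies $i-u<V<i+1-u'$. This includes the end cases, because $u\ge0$ when $i=0$ and $u'<0$ when $i=G-1$. Its probability is therefore at most
$$\frac{(1+u-u')_+}G\le\frac{e^{u-u'}}G=\frac{xL^{1/G}}{mG},$$
which proves (S10).

Given a class, define $x_b$ as in Section S2.1 and $\lambda_b$ by (S4), with $\kappa=1$ and this random grid. Use hard thresholding, which corresponds to the penalty $\lambda_b^2\mathbf 1(t\ne0)/2$.

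By Lemma S2(c), the null coordinates of block $b$ contribute at most $C_\eta s_b$. A nonzero coordinate contributes at most
$$C_\eta+\theta_j^2\,\mathbb P\{|\theta_j|<(1+\eta)\lambda_b\}\le C_\eta'+(1+\eta)^4x_bL^{1/G}/G.$$
The first expression uses the boundedness of $t^2\,\mathbb P\{z_j\ge\eta t/(1+\eta)\}$ for $t>0$, and the inequality follows from (S10). Summing and using (S2) gives
$$\Pi_G^{\rm data}\le(1+\eta)^4L^{1/G}/G+C_\eta.$$
Let $K\to\infty$ and then $\eta\to0$. ∎

### S2.3 Proof for Theorem 3

*Upper bound.* The minimax risk of a normal mean on a half-line is one, so every class has $\mathcal R_*(\Theta)\ge\sum_bs_b$. By Lemma S2(b), one SCAD penalty with $\lambda^2=L$ has risk at most $(1+\sqrt L)^2\sum_bs_b+C$. Hence $\Pi_G^{\rm mag}\le\{1+o(1)\}L$.

*Lower bound.* Put $D=4\sqrt{\log L}$. The condition on $G$ lets us choose integers $B$ with $B/G\to\infty$ and $BD=o(\sqrt L)$. For $b=1,\dots,B$, put
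$$u_b=\sqrt L-2D(B-b),\qquad s_b=1,\qquad\mu_b=u_b+D.$$
Then $u_b\sim\sqrt L$ uniformly in $b$. Take $K_b=\lceil e^{u_b^2/2}\rceil$ for $b<B$. These blocks use $o(K)$ coordinates, and block $B$ takes the rest. Thus $K_b\asymp e^{u_b^2/2}$ for all $b$.

Consider hard thresholding at $u_b+D/2$ in block $b$. By Lemma S2(c), the signal contributes at most $1+O(1/L)$. The null coordinates contribute $O(\sqrt Le^{-u_bD/2})=o(1)$. Hence $\mathcal R_*(\Theta)\le\{1+o(1)\}B$.

Now fix a grouping. For each $b$, choose a group $g(b)$ that contains at least $K_b/G$ coordinates of block $b$, and put the signal $\mu_b$ on one of them. Set all other coordinates to zero.

For all but at most $G$ values of $b$, there is a next index $b'>b$ with $g(b')=g(b)$. Use the null coordinates of block $b'$ in that group as the pool for the signal of block $b$. These pools are disjoint.

We have $\mu_b+D/2\le u_{b'}-D/2$. The number of pool coordinates with $z_k>\mu_b+D/2$ is therefore binomial with mean at least
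$$\frac{c\exp(u_{b'}D/2-D^2/8)}{G\sqrt L}\to\infty.$$
The noise at the signal is below $D/2$ with probability tending to one. For each fixed $h$, Lemma S1(a) thus bounds the risk below by
$$\{1-o(1)\}(B-G)L\,\frac h{h+1}.$$
Divide by $\mathcal R_*(\Theta)$, and let $K\to\infty$ and then $h\to\infty$. ∎

### S2.4 Proof for Theorem 4

Put $M=N^{1/(2\alpha+1)}$. The constraint at level $j$ becomes
$$\sum_k|\theta_{jk}|^q\le M(2^j/M)^{-\zeta}.\tag{S11}$$
For (a), we must show that $\mathcal R_G(\Theta_B)\asymp M\ell_G^r$.

The class contains the cube $[-1,1]^{2^j}$ at the level with $M/2<2^j\le M$. Hence $\mathcal R_*(\Theta_B)\ge cM$. Since $\ell_G=1$ for $G\ge\log^*N$, it suffices to treat $G\le\log^*N$. Write $y_g=\ell_{G-g}$, so that $y_0=\ell_G$ and $y_G=N$.

*Upper bound.* Let $d=\max(1,2/\zeta)$. Group 1 consists of the levels with $2^j\le My_1^d$. For $g\ge2$, group $g$ consists of the levels with $My_{g-1}^d<2^j\le My_g^d$. Use SCAD with $a=2+\kappa$ and
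$$\lambda_g^2=2\kappa(d+1)y_{g-1}.$$

We apply Lemma S2(a). Group $g$ has at most $2My_g^d$ coordinates, and $y_{g-1}\ge\log y_g$. Its exponential terms therefore total at most $2M/y_g$.

For the remaining terms, put $\Lambda_g=1+\lambda_g^2$ and use $\min(t^2,\Lambda_g)\le|t|^q\Lambda_g^{1-q/2}$. By (S11), a group $g\ge2$ contributes at most
$$CMy_{g-1}^{-d\zeta}\Lambda_g\le CM/y_{g-1}.$$
Group 1 contributes at most
$$\sum_j\min\{2^j\Lambda_1,\ M(2^j/M)^{-\zeta}\Lambda_1^{1-q/2}\}\le CM\Lambda_1^r,$$
because the two geometric sequences cross at $2^j=M\Lambda_1^{-1/(2\alpha+1)}$.

Finally, $y_1\ge1$ and $y_g=e^{y_{g-1}}$ for $g\ge2$, so $\sum_g1/y_g$ is bounded uniformly in $G$. The total risk is at most $CM\ell_G^r$.

*Lower bound.* Consider a $G$-penalty estimator with worst-case risk $WM$. We may assume $W\le\log N$. We may also assume that all groups are nonempty, since fewer groups lead to a stronger bound. Order their sizes as $n_1\le\dots\le n_G$.

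Put $C_1=4\kappa^3$ and $H=\max\{H_0,(64W)^{1/r}\}$, where $H_0$ is a large constant. Then $W\le H^r/64$.

**Step 1: the smallest group satisfies $n_1<Me^{C_1H}$.** Suppose not. Take the level with
$$2^j\le MH^{-1/(2\alpha+1)}<2^{j+1}.$$
Set all its coordinates to $\sqrt H$ and all other coordinates to zero. This vector satisfies (S11) and has at most $M$ signals, so Lemma S1(b) applies. It gives risk at least $2^jH/16>MH^r/32$, a contradiction.

**Step 2: each further group adds at most one exponential.** Put
$$v_g=\max\{(n_1+\dots+n_g)/M,\ e^{C_1H}\},\qquad D=\frac{1+\zeta}{1-q/2}>1.$$
We claim that
$$\log v_{g+1}\le v_g^D\qquad(1\le g<G).\tag{S12}$$
If $v_g>\log N$, this follows from $v_{g+1}\le\max(N,v_g)$. Suppose then that $v_g\le\log N$ and that (S12) fails.

In this case $v_{g+1}\ge2v_g$, so $n_{g+1}\ge Mv_{g+1}/2$. It follows that $\log(n_{g+1}/M)\ge v_g^D/2$.

Take the level with $2Mv_g\le2^j<4Mv_g$, which exists because $K\ge N^\gamma$. At least $M$ of its coordinates lie in groups $g+1,\dots,G$. Set $s$ of these equal to $\mu$, and all other coordinates to zero, where
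$$\mu^2=\frac{v_g^D}{8\kappa^3},\qquad s=\lfloor M(4v_g)^{-\zeta}\mu^{-q}\rfloor.$$
For large $H_0$ we have $\mu\ge1$, and hence $s\le M$. For large $N$ we have $s\ge1$, because $M$ is a power of $N$ and $v_g\le\log N$.

This vector satisfies (S11). Lemma S1(b) gives
$$WM\ge s\mu^2/16\ge cMv_g^{D(1-q/2)-\zeta}=cMv_g\ge cMe^{C_1H}.$$
For large $H_0$, this contradicts $W\le H^r/64$. So (S12) holds.

**Step 3: iteration.** We have $v_G\ge K/M\ge N^{\gamma'}$ for some constant $\gamma'>0$. Let $D'=\max(D+1,1/\gamma')$, and take $H_0$ so large that $e^{C_1H_0}\ge D'$.

Then $y_G\le v_G^{D'}$. If $y_{g+1}\le v_{g+1}^{D'}$ for some $1\le g<G$, then (S12) gives
$$y_g\le\max(1,D'v_g^D)\le v_g^{D'}.$$
By induction and Step 1, $y_1\le v_1^{D'}=e^{D'C_1H}$. Therefore $\ell_G=y_0\le D'C_1H$.

If $H>H_0$, this says that $W\ge c\ell_G^r$. If $H=H_0$, then $\ell_G$ is bounded, and the same conclusion follows from $\mathcal R_*(\Theta_B)\ge cM$. None of the constants depends on $G$. Finally, $\ell_G$ is bounded exactly when $\log^*N-G$ is bounded above.

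**Step 4: coefficients set to zero.** By (S11), a single coefficient at a level with $2^j\le2MN^{\gamma'}$ can have square at least
$$cM^{2/q}N^{-2\gamma'\zeta/q}.$$
Since $q<2$, this exceeds $M\log N$ for small enough $\gamma'>0$ and large $N$. An estimator with $W\le\log N$ therefore cannot set any such coefficient to zero in advance.

Consequently, the retained groups still satisfy $v_G\ge N^{\gamma'}$ for small enough $\gamma'$, and the levels used in Steps 1 and 2 are intact. Lemma S1 remains valid, because its proof compares only retained coordinates within a group. Steps 1–3 apply unchanged, which completes (a).

For (b), Step 1 gives $K/3\le n_1<Me^{C_1H}$. Hence $H\ge c\log N$ and $W\ge c(\log N)^r$. The single penalty from part (a) is available under every grouping and attains this order. ∎
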